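# Passive Output Feedback LQR for Port-Hamiltonian Systems Is Convex up to a Factor 4/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the static output feedback Linear Quadratic Regulator (LQR) for port-Hamiltonian plants with positive semidefinite, possibly decentralized, gains. We ask how close to the global optimum an efficient method can get. For identity weights, we show that a semidefinite program followed by an explicit rounding is within a factor 4/3 of optimal on every plant. This constant is sharp for the relaxation, and every factor below 6/5 is NP-hard to achieve. For unknown plants, we give a surrogate cost all of whose stationary points are within a factor 3/2 of optimal. A policy gradient method reaches this factor with a number of rollouts independent of the plant dynamics. Both algorithms extend to general weights.

## I. Introduction

Policy gradient methods find the optimal state feedback gain for LQR [2]. For static output feedback, the general convergence theorems give only stationary points [3], [4]. No efficient global method can be expected for arbitrary plants, because deciding whether a stabilizing gain exists is NP-hard [5], [6].

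Takakura and Sato [1] proved convergence to stationary points for a model free method with a cost on outputs and inputs and a convex constraint on the gain. One of their motivating examples is a port-Hamiltonian plant whose gain must be positive semidefinite, so that the closed loop stays passive. In this example every positive definite gain is stabilizing, and the obstruction above disappears. We therefore ask whether this problem can be solved globally, or nearly so.

Numerical methods for constant positive real gains appear in [7], and a convex restriction for observer-based positive real controllers in [8]. Scruggs [9] showed that passivity-constrained $H_2$ design is convex when the controller is dynamic and of unrestricted order. That argument does not cover static or decentralized gains. Pates [10] found optimal controllers in closed form for special classes of passive networks. Closest in aim, Dvijotham, Todorov and Fazel [11] bounded the suboptimality of convex surrogates for finite-horizon structured state feedback, with ratios that depend on the instance. For the present problem with identity weights, an elementary argument shows that $K=I$ is within a factor 2 of optimal (Remark 1). We know of no earlier guarantee below 2.

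*Our contribution:* For identity weights, the results are as follows.

- The cost is convex up to a factor 4/3 in the reflection coefficient $(I-K)(I+K)^{-1}$. Solving a semidefinite program for $K$ and applying the gain $(I+3K)(3I+K)^{-1}$ gives a 4/3-approximation.
- Add $|y+u|^2$ to the running cost and restrict the gain to $\frac12I\preceq K\preceq 2I$. Every stationary point of this problem is a 3/2-approximation for the original one. One-point policy gradient attains this factor, up to $\varepsilon$ and in expectation, in $O(\varepsilon^{-3})$ rollouts.
- The constant 4/3 in the convexity statement is optimal, and approximation within any factor below 6/5 is NP-hard.

*Paper organization:* Section II states the problem. Section III develops the convex relaxation, and Section IV the model free method. Section V gives the lower bounds, and Section VI concludes. Technical proofs are in the Appendix.

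*Notation:* We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. For signals, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the $L^2$ norm and inner product, and $\|v\|_D^2=\langle v,Dv\rangle$. Matrices carry the trace inner product. The symmetric $m\times m$ matrices are denoted by $\mathbb S^m$, and the coordinate vectors by $e_i$.

## II. Problem Formulation

Consider the port-Hamiltonian plant

$$\dot x=Ax+Bu,\quad y=Cx,\qquad A=(J-G)H,\quad C=B^\top H,\tag{1}$$

where $x\in\mathbb R^n$, $u,y\in\mathbb R^m$, $J=-J^\top$, $G\succeq0$ and $H\succ0$. With $N:=2HGH\succeq0$, its energy balance is

$$\tfrac{d}{dt}\,x^\top Hx=2y^\top u-x^\top Nx.\tag{2}$$

For $u=-Ky$ and weights $Q,R\succ0$, put

$$\tilde f(K;x_0):=\int_0^\infty (y^\top Qy+u^\top Ru)\,dt,\qquad f(K):=\mathbb E\,\tilde f(K;x_0).$$

The initial state $x_0$ is random, with $\Sigma:=\mathbb E\,x_0x_0^\top$.

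Fix a partition of the $m$ ports. Let $\mathcal L\subseteq\mathbb S^m$ be the corresponding space of block diagonal matrices, and let $\ell:=\dim\mathcal L$. One block gives centralized control, and $m$ blocks give fully decentralized control. With $\Omega:=\{K\in\mathcal L\mid K\succeq0\}$, the problem is

$$f^*:=\inf\{f(K)\mid K\in\Omega,\ A-BKC\text{ is Hurwitz}\}.\tag{3}$$

**Assumption 1.** The pair $(A,C)$ is observable, $\Sigma\succ0$, and $Q,R\in\mathcal L$.

By (2) and LaSalle's principle, every $K\succ0$ is stabilizing. By continuity, the infimum in (3) may be taken over positive definite gains.

We normalize the weights as follows. Diagonalize blockwise $R^{1/2}QR^{1/2}=OD^2O^\top$, with $O$ orthogonal and $D\succ0$ diagonal, and let $V=D^{1/2}O^\top R^{-1/2}$. The substitution $(y,u)\mapsto(Vy,V^{-\top}u)$ preserves the form (1) and the set $\Omega$, and turns both weights into $D$. After scaling the cost, we may assume

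$$Q=R=D\text{ diagonal},\qquad I\preceq D\preceq\kappa I,$$

where $\kappa:=\sqrt{\lambda_{\max}(QR)/\lambda_{\min}(QR)}$. This step does not use the plant. Identity weights have $\kappa=1$.

## III. Properties of the Objective Function

### A. Wave variables

We use the classical scattering variables [12]

$$a:=(y+u)/\sqrt2,\qquad b:=(y-u)/\sqrt2.$$

The cost equals $\|a\|_D^2+\|b\|_D^2$, and $|a|^2-|b|^2=2y^\top u$.

Let $\mathcal B:=\{Z\in\mathcal L\mid\|Z\|_2\le1\}$, and let $\mathcal B^\circ$ be its interior in $\mathcal L$. The map

$$\mathcal K(Z):=(I-Z)(I+Z)^{-1}$$

is a bijection from $\mathcal B^\circ$ onto the positive definite gains in $\Omega$. The feedback $u=-\mathcal K(Z)y$ is equivalent to $a=Zb$, so $Z$ is the reflection coefficient of the controller.

**Lemma 1.** The trajectories from $x_0$ are given by $b=h+\mathcal Sa$, where $\|h\|_D^2=\tilde f(I;x_0)$ and $\mathcal S$ is a linear contraction on $L^2[0,\tau)$ for every $\tau\le\infty$. Hence any two trajectories from $x_0$ satisfy

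$$\|b'-b\|^2-\|a'-a\|^2\le0.\tag{4}$$

If $a\in L^2[0,\infty)$, then $x\in L^2[0,\infty)$ and $x(t)\to0$.

*Proof.* System (1) reads $\dot x=(A-BC)x+\sqrt2Ba$ and $b=\sqrt2Cx-a$, and $A-BC$ is Hurwitz. The free response $h$ corresponds to $a=0$, that is, to $K=I$. For $x_0=0$, integrating (2) gives $\|b\|\le\|a\|$. ∎

**Remark 1.** Every trajectory satisfies $\|h\|_D\le\|b\|_D+\sqrt\kappa\|a\|$. By Cauchy–Schwarz, $f(I)\le(1+\kappa)f^*$. This is the bound we improve.

### B. Convexity up to a constant factor

We drop the feedback law and charge for violating it. For $Z\in\mathcal B^\circ$ and $K=\mathcal K(Z)$, define

$$\tilde F(Z;x_0):=\inf\int_0^\infty\big[y^\top Dy+u^\top Du+(u+Ky)^\top K^{-1}(u+Ky)\big]dt.\tag{5}$$

The infimum is over all trajectories from $x_0$ with $u,y\in L^2$. Put $F(Z):=\mathbb E\,\tilde F(Z;x_0)$. The penalty has the form of the Kohn–Vogelius functional from impedance tomography [13].

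**Lemma 2.** The function $\tilde F(\cdot\,;x_0)$ is convex on $\mathcal B^\circ$.

*Proof.* We have $I+K^{\pm1}=2(I\pm Z)^{-1}$. Let $D_\pm(Z):=D-I+2(I\pm Z)^{-1}$. Expanding the penalty and using (2), the integral in (5) becomes

$$\int_0^\infty\big[y^\top D_+(Z)y+u^\top D_-(Z)u+x^\top Nx\big]dt-x_0^\top Hx_0.\tag{6}$$

The function $(v,W)\mapsto v^\top W^{-1}v$ is jointly convex for $W\succ0$. So (6) is jointly convex in $Z$ and the trajectory. The trajectories form an affine space, and partial minimization preserves convexity. ∎

Our first main result says that shrinking the reflection coefficient recovers the relaxed cost up to a constant.

**Theorem 1.** Let $\beta:=2/(3+\min\{\kappa,3\})$ and $\rho:=\max\{1+\kappa/3,\,2\kappa/3\}$. For all $Z\in\mathcal B^\circ$ and all $x_0$,

$$\rho^{-1}\tilde f(\mathcal K(\beta Z);x_0)\le\tilde F(Z;x_0)\le\tilde f(\mathcal K(Z);x_0).$$

In particular, for $\kappa=1$ the convex function $F$ satisfies

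$$\tfrac34\,f(\mathcal K(Z/2))\le F(Z)\le f(\mathcal K(Z)).\tag{7}$$

*Proof.* The upper bound follows by taking $u=-Ky$ in (5).

For the lower bound it suffices to treat $\kappa\le3$. Indeed, if $\kappa>3$, capping the entries of $D$ at 3 does not increase $\tilde F$, and it divides $\tilde f$ by at most $\kappa/3$.

Let $(a',b')$ be any trajectory admissible in (5). Along it, $u+Ky=(I+K)(a'-Zb')/\sqrt2$. For every $p\in\mathbb R^m$, the penalty therefore satisfies

$$2(a'-Zb')^\top(I-Z^2)^{-1}(a'-Zb')\ \ge\ 2|a'-Zp|^2-2|b'-p|^2.\tag{8}$$

To see this, diagonalize $Z$ and apply the identity $(s-zt)^2-(1-z^2)(s^2-t^2)=(t-zs)^2$ to the coordinates $s$ of $a'-Zp$ and $t$ of $b'-p$.

Let $(a,b)$ be the closed-loop trajectory with $a=\beta Zb$, and put $c:=1/\rho=3/(3+\kappa)$. Choose $p=cb$, so that $Zp=\frac32a$. By (8), three times (4), and $D\succeq I$, the integral in (5) is at least

$$\Big(\|a'\|^2+2\|a'-\tfrac32a\|^2-3\|a'-a\|^2\Big)+\Big(\|b'\|_D^2-2\|b'-cb\|^2+3\|b'-b\|^2\Big).$$

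The first bracket equals $\frac32\|a\|^2$. This is at least $c\|a\|_D^2$, because $c\kappa\le\frac32$.

For the second bracket, consider one coordinate, with weight $d\in[1,\kappa]$, and put $\xi=b'-cb$. Using $3(1-c)=c\kappa$, we get

$$db'^2-2\xi^2+3(b'-b)^2-cdb^2=(d+1)\xi^2-2(\kappa-d)\,\xi\,(cb)+\tfrac\kappa3(\kappa-d)(cb)^2.$$

This quadratic form is nonnegative, since $\kappa-d\le\kappa-1\le2\kappa/3\le(d+1)\kappa/3$. Hence the second bracket is at least $c\|b\|_D^2$. Taking the infimum over $(a',b')$ gives the claim. ∎

### C. Semidefinite program

Consider the following problem in $P\succ0$, $U\in\mathbb R^{m\times n}$ and $Z\in\mathcal B^\circ$:

$$\begin{aligned}&\text{minimize}&&\operatorname{tr}\big(\Sigma(P^{-1}-H)\big)\\&\text{subject to}&&AP+BU+(AP+BU)^\top+PNP\\&&&\quad+PC^\top D_+(Z)CP+U^\top D_-(Z)U\preceq0.\end{aligned}\tag{9}$$

Schur complements turn (9) into a semidefinite program with blocks of size $O(n+m)$.

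**Theorem 2.** For fixed $Z$, the minimum of (9) is $F(Z)$. Hence the optimal value of (9) is at most $f^*$, and every feasible point with objective value $v$ satisfies $f(\mathcal K(\beta Z))\le\rho v$.

For $Q=R=I$ and rational data, a gain in $\Omega$ with cost at most $(\frac43+\varepsilon)f^*$ can be computed in time polynomial in the input size and $\log(1/\varepsilon)$.

*Proof.* See Appendix A. ∎

For $\kappa=1$ and $K=\mathcal K(Z)$, the rounded gain is $\mathcal K(Z/2)=(I+3K)(3I+K)^{-1}$.

## IV. Model Free Algorithm

Program (9) needs the plant. In this section, as in [1], we only run static gains from random initial states and record a cost.

### A. Surrogate cost

Let $\theta:=1/(2+\kappa)$, and fix a horizon $\tau\le\infty$. Signal norms in this section are taken on $[0,\tau)$. For the closed loop $a=\theta Zb$, define

$$\tilde g(Z;x_0):=\|b\|_D^2+(2+\kappa)\|a\|^2,\qquad g(Z):=\mathbb E\,\tilde g(Z;x_0).$$

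This quantity is computed from $u$ and $y$ alone. It is at least the LQR cost of $\mathcal K(\theta Z)$ on $[0,\tau)$.

Descending on a modified objective to obtain better stationary points is the idea of non-oblivious local search [14], used for continuous submodular maximization in [15]. Our second main result shows that every tangent plane of $g$ lies below a fixed multiple of the true cost.

**Theorem 3.** For all $Z\in\mathcal B$, $Z'\in\mathcal B^\circ$ and $x_0$,

$$\tilde g(Z;x_0)+\langle\nabla\tilde g(Z;x_0),Z'-Z\rangle\le\Big(1+\frac\kappa2\Big)\tilde f(\mathcal K(Z');x_0).\tag{10}$$

*Proof.* The signals $b=(I-\theta\mathcal SZ)^{-1}h$ and $a=\theta Zb$ are analytic in $Z$. Their derivatives in the direction $Z'-Z$ satisfy

$$\partial b=\mathcal S\,\partial a,\qquad\partial a=\theta Z\,\partial b+\theta(Z'-Z)b.$$

Thus $(\hat a,\hat b):=(a+2\partial a,\ b+2\partial b)$ is also a trajectory from $x_0$. The left side of (10) equals $\langle b,D\hat b\rangle+\theta^{-1}\langle a,\hat a\rangle$.

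Let $(a',b')$ be the closed-loop trajectory with $a'=Z'b'$. Since $1+\kappa/2=1/(2\theta)$, it suffices to prove

$$\Delta:=\|b'\|_D^2+\|a'\|^2-2\theta\langle b,D\hat b\rangle-2\langle a,\hat a\rangle\ge0.$$

Add (4) twice, comparing $(a',b')$ with $(a,b)$ and with $(\hat a,\hat b)$. This gives

$$\Delta\ge\|b'\|_D^2+\|b'-b\|^2+\|b'-\hat b\|^2-2\theta\langle b,D\hat b\rangle-\|a'-a-\hat a\|^2.\tag{11}$$

Put $\xi:=b'-2\theta b$ and $\delta:=\hat b-b$. Then $a'-a-\hat a=Z'\xi-\theta Z\delta$, whose norm is at most $\|\xi\|+\theta\|\delta\|$.

In a coordinate with weight $d$, the first four terms of (11) have integrand

$$(\kappa+2)\xi^2-2\xi\delta+\delta^2-(\kappa-d)(b'^2-2\theta b\hat b).$$

Moreover,

$$b'^2-2\theta b\hat b=\xi^2+2\theta b(2\xi-\delta)-2\kappa\theta^2b^2\le\xi^2+\frac{(2\xi-\delta)^2}{2\kappa}.$$

Since $0\le\kappa-d\le\kappa-1$, the integrand is at least $\xi^2+\delta^2/2+(2\xi-\delta)^2/(2\kappa)$.

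Write $t:=\|2\xi-\delta\|$, so that $2\|\xi\|\le t+\|\delta\|$. Then

$$\begin{aligned}\Delta&\ge\tfrac12\|\delta\|^2+\frac{t^2}{2\kappa}-\theta\|\delta\|(t+\|\delta\|)-\theta^2\|\delta\|^2\\&\ge\Big(\tfrac12-\theta-\theta^2-\tfrac{\kappa\theta^2}2\Big)\|\delta\|^2=\frac{1-3\theta}2\|\delta\|^2\ge0.\end{aligned}$$

The second line minimizes over $t$, and the last inequality uses $\theta\le1/3$. ∎

**Corollary 1.** Let $\tau=\infty$. Suppose that $Z\in\mathcal B$ is stationary for $g$, meaning that $\langle\nabla g(Z),Z'-Z\rangle\ge0$ for all $Z'\in\mathcal B$. Then $f(\mathcal K(\theta Z))\le(1+\kappa/2)f^*$.

*Proof.* Take expectations in (10) and the infimum over $Z'$, and use $f(\mathcal K(\theta Z))\le g(Z)$. ∎

For $\kappa=1$, the surrogate has running cost $|y|^2+|u|^2+|y+u|^2$, and the gains searched are those with $\frac12I\preceq K\preceq2I$. The benchmark $f^*$ is still the optimum over all of $\Omega$.

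### B. Convergence properties

We combine Theorem 3 with the one-point gradient method of Flaxman, Kalai and McMahan [16]. The Frobenius projection onto $\mathcal B$, written $\operatorname{proj}$, clips eigenvalues to $[-1,1]$.

> **Algorithm 1: Surrogate Policy Gradient**
>
> **Input:** $T$, $\alpha>0$, $0<r\le1/4$, $\tau>0$. Set $Z_0=0$.
>
> For $i=0,\dots,T-1$:
> 1. Draw $U_i$ uniformly from the unit Frobenius sphere of $\mathcal L$.
> 2. Run the gain $\mathcal K(\theta(Z_i+rU_i))$ until time $\tau$ from an independent initial state $x_{0,i}$. Record $c_i=\tilde g(Z_i+rU_i;x_{0,i})$.
> 3. Set $\hat\nabla_i=(\ell/r)c_iU_i$ and $Z_{i+1}=\operatorname{proj}(Z_i-\alpha\hat\nabla_i)$.
>
> **Return** $\hat K=\mathcal K(\theta Z_j)$, with $j$ uniform on $\{0,\dots,T-1\}$.

Every gain applied, including during exploration, is a positive definite element of $\Omega$ and is therefore stabilizing.

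**Assumption 2.** A number $\nu$ with $\mathbb E\,\tilde f(I;x_0)^2\le\nu^2$ is known.

**Lemma 3.** For every $Z'\in\mathcal B$,

$$\mathbb E\|\hat\nabla_i\|_F^2\le(21\ell\nu/r)^2,\qquad\big|\langle\mathbb E[\hat\nabla_i\mid Z_i]-\nabla g(Z_i),\,Z'-Z_i\rangle\big|\le448\,\nu r^2.$$

*Proof.* See Appendix B. ∎

Let $\epsilon_\tau$ be the largest expected cost incurred after time $\tau$ by a gain in $\mathcal K(\theta\mathcal B)$. These gains give a compact set of Hurwitz matrices, so $\epsilon_\tau$ decays exponentially in $\tau$.

**Theorem 4.** With $\alpha=r\sqrt m/(21\ell\nu\sqrt T)$, Algorithm 1 satisfies

$$\mathbb Ef(\hat K)\le\Big(1+\frac\kappa2\Big)f^*+\nu\Big(448r^2+\frac{21\ell\sqrt m}{r\sqrt T}\Big)+\epsilon_\tau.$$

Hence, for $0<\varepsilon<1$, the additive error is at most $\varepsilon\nu$ with $r=\Theta(\sqrt\varepsilon)$, $T=O(m\ell^2/\varepsilon^3)$ and $\tau=O(\log(2/\varepsilon))$. The constants in $r$ and $T$ are absolute.

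*Proof.* Fix $Z'\in\mathcal B^\circ$. Since the projection is nonexpansive,

$$2\alpha\langle\hat\nabla_i,Z_i-Z'\rangle\le\|Z_i-Z'\|_F^2-\|Z_{i+1}-Z'\|_F^2+\alpha^2\|\hat\nabla_i\|_F^2.$$

Sum over $i$, and use $\|Z'\|_F^2\le m$ and Lemma 3, to obtain

$$\frac1T\sum_i\mathbb E\langle\nabla g(Z_i),Z_i-Z'\rangle\le\frac{21\ell\nu\sqrt m}{r\sqrt T}+448\nu r^2.$$

By (10), the left side is at least $\frac1T\sum_i\mathbb Eg(Z_i)-(1+\kappa/2)f(\mathcal K(Z'))$. Also $f(\mathcal K(\theta Z_i))\le g(Z_i)+\epsilon_\tau$. Taking the infimum over $Z'$ finishes the proof. ∎

For centered Gaussian $x_0$, Assumption 2 holds with $\nu=\sqrt3f(I)\le\sqrt3(1+\kappa)f^*$, so the error is relative. Apart from the cost scale $\nu$, only the horizon depends on the plant. For comparison, the $O(\varepsilon^{-6})$ sample bound of [1] applies to general plants and holds with high probability, but it guarantees stationarity only and has plant-dependent constants.

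## V. Worst-Case Examples

In this section $Q=R=I$. We build plants out of static *scenarios* $(S_k,h_k)$, $k=1,\dots,q$. Here $S_k$ is a rational $m\times m$ matrix with $\|S_k\|_2\le\sigma<1$, and $h_k$ is a coordinate vector. Define

$$b_k(Z):=(I-S_kZ)^{-1}h_k,\qquad\phi_k(Z):=|b_k(Z)|^2+|Zb_k(Z)|^2.$$

**Lemma 4.** Fix rational $\sigma,\eta\in(0,1)$. From the scenarios one can construct, in polynomial time, an observable rational plant (1), rational states $x_1,\dots,x_q$, and a rational $\eta'>0$ such that for $Z\in\mathbb S^m$:

1. If $\|Z\|_2<1$, then $\tilde f(\mathcal K(Z);x_k)\ge\phi_k(Z)-\eta$.
2. If $\|Z\|_2\le\sigma$, then $\tilde f(\mathcal K(Z);x_k)\le\phi_k(Z)+\eta$, and adding $\eta'I$ to $\Sigma$ increases $f(\mathcal K(Z))$ by at most $\eta$.

*Proof.* See Appendix C. ∎

Unless stated otherwise, we take $\Sigma=\frac1q\sum_kx_kx_k^\top+\eta'I$ and $\sigma\ge1/3$. For example, $m=q=1$ and $S_1=-\sigma$ give $\phi_1(0)=1$, while $\phi_1(\sigma)\to1/2$ as $\sigma\to1$. So the gain $K=I$ can lose the full factor 2 of Remark 1.

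**Theorem 5.** Let $m=2$ and $1\le\rho'<4/3$.

1. Some instance has $f^*>\rho'\inf F$.
2. For every map $\psi:\mathcal B^\circ\to\mathcal B^\circ$, there is an instance for which no convex function lies between $f(\mathcal K(\psi(Z)))/\rho'$ and $f(\mathcal K(Z))$.

Thus the constant in (7) cannot be improved by changing the convex function or by using another plant-independent rounding.

*Proof.* Take the two scenarios $S_\pm=\sigma\begin{pmatrix}0&\mp1\\1&0\end{pmatrix}$ with $h_\pm=e_1$. The first entry of $b_\pm(Z)$ is $1/(1\pm t)$, where

$$t=\sigma Z_{12}+\frac{\sigma^2Z_{11}Z_{22}}{1-\sigma Z_{12}}.$$

The matrices $I-S_\pm Z$ are invertible on the connected set $\mathcal B$, and $t=0$ at $Z=0$, so $|t|<1$. By convexity of $(1+t)^{-2}$, we get $\frac12(\phi_++\phi_-)\ge1$ everywhere. Hence $f^*\ge1-\eta$.

For $Z_\pm=\operatorname{diag}(1/3,\pm\sigma)$,

$$\phi_\pm(Z_\pm)=\phi_\pm(-Z_\pm)\le\frac{4/3}{(1+\sigma^3/3)^2}=:v_\sigma,$$

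and $v_\sigma\to3/4$ as $\sigma\to1$. Lemma 2 and the upper bound in Theorem 1 give $\tilde F(0;x_\pm)\le v_\sigma+\eta$. So $F(0)\le v_\sigma+2\eta$. Letting $\sigma\to1$ and $\eta\to0$ proves the first claim.

For the second claim, choose the sign with $\phi_\pm(\psi(0))\ge1$, and take $\Sigma=x_\pm x_\pm^\top+\eta'I$. Then $f(\mathcal K(\psi(0)))\ge1-\eta$. Every convex minorant of $f\circ\mathcal K$ is at most $v_\sigma+2\eta$ at $0$, the midpoint of $Z_\pm$ and $-Z_\pm$. ∎

Replacing this loop through two ports by loops through three ports gives a computational lower bound.

**Theorem 6.** Approximating $f^*$ within any constant factor below $6/5$ is NP-hard, both for $\mathcal L=\mathbb S^m$ and for diagonal gains.

*Proof.* Let $\Pi(\xi)$ be an average of monomials $s\,\xi_{i_1}\xi_{i_2}\xi_{i_3}$, each with a sign $s=\pm1$ and three distinct indices. Håstad [17] proved that, for every $\gamma>0$, it is NP-hard to distinguish $\max\Pi\ge1-\gamma$ from $\max\Pi\le\gamma$, where the maximum is over sign vectors.

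Let $\Psi$ be the symmetric trilinear form with $\Psi(\xi,\xi,\xi)=\Pi(\xi)$. In the second case, $|\Pi|\le\gamma$ on the whole cube, because $\Pi$ is odd and multilinear. Polarization then gives $|\Psi|\le\frac{27}6\gamma\le5\gamma$ for arguments in the cube.

*Construction.* Introduce a port $(j,i,l)$ for each layer $j\in\{1,2,3\}$, variable $i$, and copy $l\in\{1,\dots,L\}$. Introduce a scenario for each monomial, each ordering $(i_1,i_2,i_3)$ of its indices, and each triple $(l_1,l_2,l_3)$. With $p_j=(j,i_j,l_j)$, the scenario is

$$h=e_{p_1},\qquad S=\sigma\big(e_{p_2}e_{p_1}^\top+e_{p_3}e_{p_2}^\top-s\,e_{p_1}e_{p_3}^\top\big).$$

Its vector $b(Z)$ is supported on $p_1,p_2,p_3$ and depends only on the corresponding principal submatrix of $Z$. If that submatrix is $\operatorname{diag}(z_1,z_2,z_3)$, then

$$b_{p_1}=\frac1{1+\sigma^3s\,z_1z_2z_3},\qquad b_{p_2}=\sigma z_1b_{p_1},\qquad b_{p_3}=\sigma z_2b_{p_2}.\tag{12}$$

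*First case.* Suppose $\Pi(\xi)\ge1-\gamma$ for a sign vector $\xi$. Let $Z$ be diagonal, with entries $\xi_i/5$ in layer 1 and $\sigma\xi_i$ in layers 2 and 3. By (12), a scenario whose monomial equals $\pm1$ costs at most $\frac65(1\pm\sigma^5/5)^{-2}<2$. The value $-1$ occurs in at most a fraction $\gamma/2$ of the scenarios. Hence

$$f^*\le\tfrac65(1+\sigma^5/5)^{-2}+\gamma+2\eta.\tag{13}$$

*Second case.* Suppose $\max\Pi\le\gamma$, and let $Z$ be any symmetric contraction. Its rows have norm at most 1. Averaging over copies shows that the mean of $|Z_{p_jp_{j'}}|$ over scenarios is at most $L^{-1/2}$ for $j\ne j'$.

On $3\times3$ contractions, $b_{p_1}^2$ is Lipschitz with a constant depending only on $\sigma$. We may therefore replace each submatrix by its diagonal, at a mean error of at most $C_\sigma L^{-1/2}$. Let $\bar z^j_i$ be the average over copies of the diagonal entries of $Z$ for variable $i$ in layer $j$. By (12) and $(1+t)^{-2}\ge1-2t$,

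$$\frac1q\sum_k\phi_k(Z)\ge1-2\sigma^3\Psi(\bar z^1,\bar z^2,\bar z^3)-C_\sigma L^{-1/2}.$$

Consequently,

$$f^*\ge1-10\gamma-C_\sigma L^{-1/2}-\eta.\tag{14}$$

Choose the constant $\sigma$ close to 1, then $L$ large, and then $\gamma$ and $\eta$ small. The bounds (13) and (14) approach $5/6$ and $1$. The first uses a diagonal gain and the second covers all symmetric gains, so both structures are included. ∎

## VI. Conclusion

For port-Hamiltonian plants with positive semidefinite gains, output feedback LQR admits global guarantees that do not depend on the plant. With identity weights, the cost is convex up to the sharp factor 4/3, and a policy gradient method on a surrogate cost achieves 3/2 without a model. Unless P = NP, the best polynomial-time factor lies between 6/5 and 4/3.

We have not determined that factor exactly. It also remains open whether a gradient method using only rollout costs can reach 4/3, and what the sharp constants are for $\kappa>1$.

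## Appendix

### A. Proof of Theorem 2

Let $(P,U,Z)$ be feasible, and apply $u=UP^{-1}x$. Multiplying the constraint by $P^{-1}$ on both sides gives

$$\tfrac d{dt}x^\top P^{-1}x+x^\top Nx+y^\top D_+y+u^\top D_-u\le0.$$

Since $D_\pm\succeq I$, we have $u,y\in L^2$. By (6),

$$0\le\tilde F(Z;x_0)\le x_0^\top(P^{-1}-H)x_0.\tag{15}$$

Conversely, (5) is a standard LQR problem. Its weight is positive definite in $(y,u)$, the pair $(A,B)$ is stabilizable, and $(A,C)$ is observable. So it has a stabilizing optimal feedback $u=\Phi x$, with value $x_0^\top Xx_0$ and $X\succeq0$. By (6), the matrices $P=(X+H)^{-1}$ and $U=\Phi P$ satisfy the constraint with equality. Thus the minimum for fixed $Z$ is $F(Z)$, and Theorem 1 gives the stated bounds.

For the running time, let $D=I$. Inequality (15) gives $P\preceq H^{-1}$, and the constraint gives $\|U\|_2^2\le2\|AP\|_2+2\|B\|_2\|U\|_2$. So the feasible set lies in a ball whose radius has polynomial bit size. A strictly feasible point of polynomial bit size is $Z=0$, $U=-CP$, where

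$$(A-BC)^\top P^{-1}+P^{-1}(A-BC)+N+4C^\top C+I=0.$$

The ellipsoid method [18] therefore finds, in the stated time, a feasible point within $\varepsilon f(I)/4$ of optimal. By Remark 1, this error is at most $\varepsilon f^*/2$, which suffices. ∎

### B. Proof of Lemma 3

Extend $\tilde g$ holomorphically to complex $Z$, using bilinear forms in place of squared norms. For $\|Z\|_2\le2$, the Neumann series gives

$$\|a\|\le\frac{2\theta}{1-2\theta}\|h\|=\frac2\kappa\|h\|.$$

Hence $\|b\|_D\le\|h\|_D+\sqrt\kappa\|a\|\le3\|h\|_D$ and $(2+\kappa)\|a\|^2\le12\|h\|^2$. It follows that $|\tilde g(Z;x_0)|\le21\tilde f(I;x_0)$, which gives the second moment bound.

By the smoothing identity of [16], $\mathbb E[\hat\nabla_i\mid Z_i]=\mathbb E_V\nabla g(Z_i+rV)$, where $V$ is uniform in the unit Frobenius ball of $\mathcal L$. For fixed $V$, the function $g(Z_i+sV+t(Z'-Z_i))$ is holomorphic and bounded by $21\nu$ on $|s|\le\frac12$, $|t|\le\frac14$. By Cauchy's estimates, the $j$th Taylor coefficient of

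$$\chi(s):=\langle\nabla g(Z_i+sV),Z'-Z_i\rangle$$

has modulus at most $84\nu\,2^j$. For $r\le1/4$,

$$\big|\tfrac12(\chi(r)+\chi(-r))-\chi(0)\big|\le84\nu\,\frac{4r^2}{1-4r^2}\le448\nu r^2.$$

Since $V$ and $-V$ have the same law, averaging over $V$ gives the bias bound. ∎

### C. Proof of Lemma 4

We assign each scenario its own frequency band. All $O(\cdot)$ constants below depend only on $\sigma$.

*The plant.* Put $W_k=(I-S_k)(I+S_k)^{-1}$ and $w_k=2(I+S_k)^{-1}h_k$. With $\mu=(1-\sigma)/(1+\sigma)$, we have $W_k+W_k^\top\succeq2\mu I$ and $\|W_k\|_2\le1/\mu$. For a large integer $M$, let $\lambda_k=M^{4k}$. Take states $y_k,v_k\in\mathbb R^m$ and $\zeta_k\in\mathbb R$, with

$$\dot y_k=M^2\lambda_k(u-W_ky_k-v_k+w_k\zeta_k),\quad\dot v_k=M^{-2}\lambda_ky_k,\quad\dot\zeta_k=-\lambda_k\zeta_k,$$

and output $y=\sum_ky_k$. Define

$$x^\top Hx:=\sum_k\lambda_k^{-1}\big(M^{-2}|y_k|^2+M^2|v_k|^2+\Lambda\zeta_k^2\big),\qquad\Lambda:=\max_k\frac{|w_k|^2}{4\mu}.$$

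Its derivative is $2y^\top u-2\sum_k(y_k^\top W_ky_k-y_k^\top w_k\zeta_k+\Lambda\zeta_k^2)$, and each summand is nonnegative. Thus $C=B^\top H$ and $HA+A^\top H\preceq0$, which is the form (1). Let $x_k$ have $\zeta_k=M^{2k}$ and all other entries zero.

If the plant is unobservable, let the columns of $V$ be a rational basis of the $H$-orthogonal complement of the unobservable subspace. Put $V^+=(V^\top HV)^{-1}V^\top H$. The system $(V^+AV,V^+B,CV)$ is observable and port-Hamiltonian with energy matrix $V^\top HV$. From the states $V^+x_k$ it has the same input-output trajectories, so we use it instead.

*The cost.* At frequency $\omega\neq0$, the transfer matrix from $u$ to $y$ is $Y=\sum_jY_j$, where

$$Y_j=(W_j+\mathrm i\chi_jI)^{-1},\qquad\chi_j=M^{-2}(\omega/\lambda_j-\lambda_j/\omega).$$

Each $Y_j$ has positive semidefinite Hermitian part and norm at most $1/\mu$. Therefore $\|(I+Y)^{-1}\|_2\le1$. Put

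$$S(\omega)=I-2(I+Y)^{-1},\qquad h(\omega)=(I+Y)^{-1}Y_kw_k,\qquad b(\omega)=(I-S(\omega)Z)^{-1}h(\omega).$$

Here $S(\omega)$ is the symbol of $\mathcal S$, so $\|S(\omega)\|_2\le1$. Also $|h(\omega)|=O(1)$. Since $\zeta_k(t)=\sqrt{\lambda_k}e^{-\lambda_kt}$, Parseval's identity gives

$$\tilde f(\mathcal K(Z);x_k)=\int_{\mathbb R}\big(|b(\omega)|^2+|Zb(\omega)|^2\big)\frac{\lambda_k\,d\omega}{\pi(\lambda_k^2+\omega^2)}.\tag{16}$$

The measure in (16) is a probability measure. It has mass $O(1/M)$ outside the band $\lambda_k/M\le|\omega|\le M\lambda_k$.

Inside the band, $|\chi_k|\le1/M$, and $|\chi_j|\ge M/2$ for $j\ne k$. Thus $Y_k=W_k^{-1}+O(1/M)$ and $Y_j=O(1/M)$. It follows that $S(\omega)=S_k+O(q/M)$ and $h(\omega)=h_k+O(q/M)$. Since $\|S_k\|_2\le\sigma$, the integrand in (16) equals $\phi_k(Z)+O(q/M)$ on the band, uniformly in $\|Z\|_2\le1$. Also $\phi_k(Z)=O(1)$.

Outside the band the integrand is nonnegative, and it is $O(1)$ when $\|Z\|_2\le\sigma$. Taking $M$ to be a sufficiently large constant multiple of $q/\eta$ proves both cost estimates. All data have polynomial bit size.

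Finally, for $\|Z\|_2\le\sigma$, Lemma 1 gives $\tilde f(\mathcal K(Z);x_0)\le2(1-\sigma)^{-2}\tilde f(I;x_0)$. So we may take

$$\eta'=\frac{\eta(1-\sigma)^2}{2\sum_i\tilde f(I;e_i)},$$

which is computed from one Lyapunov equation. ∎
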